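# A Quantitative Hampel Theorem for ζ-Metrics and the Statistical Price of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator is quantitatively robust if, at every sample size, its law changes by at most a prescribed function of the change in the law of the data. Wang, Xu and Ma [1] prove this for plug-in estimators of Lipschitz functionals under the Fortet–Mourier metric. We treat general ζ-metrics, for which the plug-in estimator usually fails. For every separable ζ-metric generated by bounded functions, we show that a functional has a consistent estimator with modulus of robustness $h$ if and only if it has modulus of continuity $h$. We then determine the loss of accuracy. If the generating class has covering numbers of order $\varepsilon^{-s}$, the worst-case robust rate is $N^{-\min\{1/2,1/s\}}$ up to logarithms, although the plug-in rate is always $N^{-1/2}$. Under the Lévy, Kolmogorov and weighted Kolmogorov metrics, the root-$N$ rate can be kept. For the worst expected loss over $k$ scenarios, the robust minimax error is $k^{1/4}N^{-1/2}$ up to logarithms.

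**Keywords.** Quantitative robustness, Hampel's theorem, ζ-metrics, weighted Kolmogorov metric, minimax rates, risk measures.

## 1 Introduction

Risk is computed from data, and the data are seldom drawn from exactly the law of interest. Hampel [2] calls an estimator qualitatively robust if a small change in the law of the data causes a small change in the law of the estimator. He relates this property to continuity of the estimated functional. Cont et al. [3] bring the idea to risk measurement, using the Lévy metric. Krätschmer et al. [4, 5] extend it to tail-dependent functionals. Their version of Hampel's theorem covers any metric with the uniform Glivenko–Cantelli (UGC) property, with the weighted Kolmogorov metric as a leading example. Its conclusion is asymptotic and contains no error bound.

Guo and Xu [6] and Wang et al. [1] replace this conclusion by an inequality for every sample size $N$:
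$$\mathsf d_K\big(\mathcal L_P(A_N),\mathcal L_Q(A_N)\big)\le h(\mathsf d(P,Q)).\tag{1.1}$$
Here $\mathcal L_P(A_N)$ is the law of the estimator when the data have law $P$, $\mathsf d_K$ is the Kantorovich metric, and $h(0)=0$. Wang et al. formulate (1.1) for arbitrary metrics and relate the metrics of robust statistics to the family of ζ-metrics. They prove (1.1) for plug-in estimators of Lipschitz functionals when $\mathsf d$ is a Fortet–Mourier metric.

That proof uses the transport structure of the metric. A ζ-metric can be far smaller than the transport metric with the same distances between point masses, and then (1.1) asks for much more. To our knowledge, neither the existence of consistent estimators satisfying (1.1) nor their attainable accuracy has been determined in this generality. Later work on risk estimation, such as [7, 8, 9], bounds the estimation error or the variation of the functional itself. We make four contributions.

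First, we prove a quantitative Hampel theorem (Theorem 4.1). For a separable ζ-metric generated by bounded functions, consistent estimators satisfying (1.1) exist exactly when the functional has modulus of continuity $h$. No constant is lost, and the condition on bounded functions is necessary. By contrast, the plug-in theorem of [1] extends only to transport metrics (Proposition 3.1).

Second, we determine the worst-case price of (1.1) in terms of the covering numbers of the generating class (Theorems 4.2 and 4.3). The error of the plug-in estimator is controlled by their logarithms, whereas the robust error is controlled by the covering numbers themselves. There is a metric with a root-$N$ plug-in rate under which the best robust rate is $(\log N)^{-1/2}$.

Third, we show that the root-$N$ rate survives under the Lévy metric of [3] and the weighted Kolmogorov metrics of [4], although the latter are not separable (Theorem 4.4).

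Fourth, we find the robust minimax error of the worst-case risk measure over $k$ scenarios, up to logarithms (Theorem 5.1). Robustness raises the sample size needed for a fixed accuracy from $O(\log k)$ to about $\sqrt k$.

The constructions use McShane's extension formula [10], Dudley's chaining [11], and Laplace noise in the manner of differential privacy [12]. The lower bounds use the polynomial method of complexity theory [13, 14]. The estimator in Theorem 5.1 adapts Grover's iteration [15] by using a fresh input at each step, as in the block-multilinear forms of Aaronson and Ambainis [16].

Section 2 states the problem. Section 3 examines the plug-in estimator and develops two comparison lemmas. Section 4 contains the general theory and Section 5 applies it to risk measures. One construction is deferred to the appendix.

## 2 Problem statement

Let $\Xi$ be a Polish space, $\mathscr M$ a set of laws on $\Xi$, and $\varrho:\mathscr M\to\mathbb R$ a functional, such as the risk functional of a law invariant risk measure. We write $Pf=\int f\,dP$. Measurable means universally measurable. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

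A class $\mathcal F$ of measurable functions generates the *ζ-metric*
$$\mathsf d(P,Q)=\sup_{f\in\mathcal F}|Pf-Qf|,$$
which we assume to be finite on $\mathscr M$. As usual, it may vanish for some $P\ne Q$. We call $\mathsf d$ *separable* if $\mathscr M$ has a countable $\mathsf d$-dense subset.

For laws $\nu,\nu'$ on $\mathbb R$ with quantile functions $q,q'$, put
$$\mathsf d_K(\nu,\nu')=\int_0^1|q-q'|,\qquad \mathsf d_\infty(\nu,\nu')=\sup_{(0,1)}|q-q'|.$$

**Definition 2.1 (Modulus).** A *modulus* is a continuous, nondecreasing, subadditive function $h:\mathbb R_+\to\mathbb R_+$ with $h(0)=0$. The functional $\varrho$ *has modulus $h$* if $|\varrho(P)-\varrho(Q)|\le h(\mathsf d(P,Q))$ on $\mathscr M$.

Lipschitz and Hölder continuity are special cases. Subadditivity gives
$$h(t)\le(1+t/r)\,h(r),\qquad t\ge0,\ r>0.\tag{2.1}$$

An *estimator* $A_N$ is a measurable function of i.i.d. observations $\xi^1,\dots,\xi^N$ and of independent auxiliary randomness. Its error is
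$$\operatorname{err}(A_N)=\sup_{P\in\mathscr M}\mathbb E_P|A_N-\varrho(P)|.$$
A sequence $(A_N)$ is *consistent* if $A_N\to\varrho(P)$ in probability for each $P\in\mathscr M$. The *plug-in estimator* is $\varrho(P_N)$, where $P_N$ is the empirical law.

**Definition 2.2 (Quantitative robustness, cf. [1]).** The estimator $A_N$ is *$h$-robust* if (1.1) holds for all $P,Q\in\mathscr M$. It is *strongly $h$-robust* if the same holds with $\mathsf d_\infty$ in place of $\mathsf d_K$. When $h(t)=Lt$, we say *$L$-robust*.

If $\varrho$ has modulus $h$, every estimator satisfies (1.1) with the extra term $2\operatorname{err}(A_N)$ on the right. The problem is to remove this term while keeping the estimator accurate.

Randomization cannot be avoided in general. Take $\Xi=[0,1]$ and let $\mathcal F$ consist of the identity function. A robust estimator has the same law under $\delta_p$ and under the Bernoulli law with mean $p\in(0,1)$. If it is deterministic, it is therefore constant on $\{0,1\}^N$.

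## 3 ζ-metrics and smoothed empirical estimates

### 3.1 Limits of the plug-in estimator

Let $\mathsf w$ be the Kantorovich metric for the cost $\mathsf d(\delta_x,\delta_y)$. Every $f\in\mathcal F$ is 1-Lipschitz for this cost, so $\mathsf d\le\mathsf w$.

**Proposition 3.1.** *Let $\mathscr M$ be the set of finitely supported laws. Suppose that, for one sample size $N$, the plug-in estimator of every 1-Lipschitz functional is $L$-robust. Then $\mathsf w\le L\,\mathsf d$ on $\mathscr M$.*

**Proof.** Fix $P,Q$ supported in a finite set $S$. By Kantorovich duality there is a 1-Lipschitz $f$ on $S$ with $Pf-Qf=\mathsf w(P,Q)$. Fix $x_0\in\Xi$ and put
$$R_x=(1-1/N)\delta_{x_0}+\delta_x/N,\qquad \varrho(R)=\min_{x\in S}\{f(x)/N+\mathsf d(R,R_x)\}.$$
Then $\varrho$ is 1-Lipschitz and $\varrho(R_x)=f(x)/N$ on $S$. The laws $(1-t)\delta_{x_0}+tP$ and $(1-t)\delta_{x_0}+tQ$ are at distance $t\,\mathsf d(P,Q)$. The means of the plug-in estimator under these laws differ by $t(Pf-Qf)+O(t^2)$. Let $t\downarrow0$. ∎

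The failure can be more severe than the loss of a Lipschitz constant.

**Example 3.1.** Let $F,G$ be the distribution functions of laws $P,Q$ on $\mathbb R$. Let $\phi\ge1$ be continuous, nonincreasing on $\mathbb R_-$ and nondecreasing on $\mathbb R_+$. The *weighted Kolmogorov metric* is $\mathsf d_{(\phi)}(P,Q)=\sup_x\phi(x)|F(x)-G(x)|$, and $\phi\equiv1$ gives the *Kolmogorov metric*. The *Lévy metric* is the infimum of all $\varepsilon\ge0$ with $F(\cdot-\varepsilon)-\varepsilon\le G\le F(\cdot+\varepsilon)+\varepsilon$. Definitions 2.1 and 2.2 apply to it without change.

The functional
$$\varrho(P)=\sup_{j\in\mathbb Z}\int(1-|x-2j|)_+\,P(dx)=\sup_{j\in\mathbb Z}\Big(\int_{2j}^{2j+1}F-\int_{2j-1}^{2j}F\Big)$$
is 4-Lipschitz for the Lévy and Kolmogorov metrics. Let $P$ be uniform on $\{1,3,\dots,2m-1\}$ and $Q$ uniform on $\{2,4,\dots,2m\}$. Both distances are at most $1/m$, but $\varrho(P_N)=0$ and $\varrho(Q_N)\ge1/N$. So the plug-in estimator is not $h$-robust for any $N$ or $h$.

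### 3.2 Smoothed empirical estimates

A small change of law produces rare jumps in an empirical average. The next two lemmas show that a little noise turns these jumps into a uniformly small shift. Throughout, $Z$ is independent of the data and has the Laplace density $\lambda(z)=\frac\beta2e^{-\beta|z|}$. Thus
$$e^{-\beta}\le\lambda(z)/\lambda(z')\le e^\beta\qquad\text{if }|z-z'|\le1.\tag{3.1}$$

Let $|f|\le b$. Given $n$ observations, draw conditionally independent signs $\sigma_i\in\{-1,1\}$ with means $f(\xi^i)/b$. The *smoothed mean* of $f$ is
$$Y_f=\frac bn\Big(\sum_{i=1}^n\sigma_i+2Z\Big).$$

**Lemma 3.1.** *(i) For any $P,Q$, the smoothed means under $P$ and $Q$ can be coupled so that*
$$Y_f^Q-Y_f^P=\theta\,(Qf-Pf)\quad\text{for a random }\theta\in[e^{-\beta},e^\beta].$$
*(ii) For $k$ smoothed means with the same $b,n,\beta$, and with $l=\log(ek)$,*
$$\mathbb E_P\max_f|Y_f-Pf|\le Cb\Big(\sqrt{\frac ln}+\frac l{n\beta}\Big).$$

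**Proof.** Write $Pf=b(2p-1)$. Then $Y_f=b\,(2(K+Z)/n-1)$ with $K\sim\mathrm{Bin}(n,p)$. Let $H(y,p)=\Pr((K+Z)/n\le y)$, and let $K'$ count the successes in the first $n-1$ trials. We have
$$\partial_yH=n\,\mathbb E\lambda(ny-K),\qquad-\partial_pH=n\,\mathbb E\int_0^1\lambda(ny-K'-t)\,dt.$$
By (3.1), the ratio of these quantities lies in $[e^{-\beta},e^\beta]$. By the implicit function theorem, so does the derivative in $p$ of every quantile of $(K+Z)/n$. The quantile coupling proves (i). Part (ii) follows from Hoeffding's inequality, the exponential tail of $Z$ and a union bound. ∎

For distribution functions we use a one-sided comparison. Call a set $U$ of functions *increasing* if $u\in U$ and $u\le v$ imply $v\in U$. Write $X\preceq Y$ if $\Pr(X\in U)\le\Pr(Y\in U)$ for all measurable increasing $U$. For real variables this is the usual stochastic order.

With $F_n$ the empirical distribution function of $n$ observations from $F$, define the *smoothed distribution function*
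$$\widehat F=e^{-\beta}(F_n+Z/n).$$
The same $Z$ is added at every point.

**Lemma 3.2.** *Let $I$ be a closed interval, possibly unbounded, and let $\delta\ge0$. If $G\le F+\delta$ on $I$, then $\widehat G\preceq\widehat F+\delta$ as random functions on $I$.*

**Proof.** Fix an increasing set $U$. For $x\in\mathbb R^n$ put
$$a(x)=\inf\Big\{z:\ \frac{e^{-\beta}}n\Big(\sum_i\mathbf 1_{[x_i,\infty)}+z\Big)\Big|_I\in U\Big\}.$$
The function $a$ is symmetric and nondecreasing in each coordinate. Changing one coordinate changes it by at most 1. If $a$ is infinite somewhere, it is constant and the claim is trivial, so assume it is finite.

Let $P,Q$ be the laws of $F,G$. Put $S(z)=\Pr(Z>z)$, $\eta=ne^\beta\delta$, $P_t=(1-t)P+tQ$ and
$$H(t)=\mathbb E_{P_t}S\big(a(\xi)-(1-t)\eta\big),\qquad \xi=(\xi^1,\dots,\xi^n).$$
Then $H(0)=\Pr(\widehat F+\delta\in U)$ and $H(1)=\Pr(\widehat G\in U)$. Differentiation gives
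$$H'(t)=n\,\mathbb E_{P_t}\!\int\gamma\,d(Q-P)-\eta\,\mathbb E_{P_t}\lambda\big(a(\xi)-(1-t)\eta\big),$$
where $\gamma(x)=S(a(\xi^1,\dots,\xi^{n-1},x)-(1-t)\eta)$.

The function $\gamma$ is nonincreasing and depends on $x$ only through $\mathbf 1_{[x,\infty)}|_I$. Each nontrivial set $\{\gamma>y\}$ is therefore a half-line $(-\infty,r]$ with $r\in I$, or an increasing union of such half-lines. Hence $(Q-P)\{\gamma>y\}\le\delta$. Integrating in $y$ and using (3.1),
$$\int\gamma\,d(Q-P)\le\delta\,(\sup\gamma-\inf\gamma)\le\delta e^\beta\lambda\big(a(\xi)-(1-t)\eta\big).$$
Thus $H'\le0$. ∎

## 4 Statistical robustness

### 4.1 A quantitative Hampel theorem

**Theorem 4.1.** *(i) Let $\mathsf d$ be a separable ζ-metric generated by bounded functions, and let $h$ be a modulus. The following are equivalent.*

- *(a) $\varrho$ has modulus $h$.*
- *(b) $\varrho$ has a consistent sequence of $h$-robust estimators.*
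- *(c) $\varrho$ has a consistent sequence of strongly $h$-robust estimators.*

*(ii) Conversely, let $\mathsf d$ be any ζ-metric on a convex set $\mathscr M$. If every 1-Lipschitz functional has a consistent sequence of 1-robust estimators, then $\mathsf d$ is generated by bounded functions.*

The functions need not be uniformly bounded, so tail-dependent metrics are allowed. The Fortet–Mourier metrics qualify by truncation. So do the Dudley metric and the maximum mean discrepancy of any bounded continuous kernel. No UGC property is assumed.

**Proof.** Part (i). Clearly (c) implies (b). Under (b), the quantile functions of $\mathcal L_P(A_N)$ converge pointwise to the constant $\varrho(P)$, so Fatou's lemma gives (a).

Assume (a). For a finite $\mathcal G\subset\mathcal F$ and a set $\mathscr R\subset\mathscr M$, define
$$\Lambda(y)=\inf_{R\in\mathscr R}\Big\{\varrho(R)+h\Big(\max_{f\in\mathcal G}|y_f-Rf|\Big)\Big\},\qquad y\in\mathbb R^{\mathcal G}.\tag{4.1}$$
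If $\Lambda$ is finite at one point, subadditivity shows that it is finite everywhere and that
$$|\Lambda(y)-\Lambda(y')|\le h(\|y-y'\|_\infty).\tag{4.2}$$

Let $R_1,R_2,\dots$ be dense in $\mathscr M$. For each $m$, choose a finite $\mathcal G_m\subset\mathcal F$ whose ζ-metric $\mathsf d_m$ satisfies $\mathsf d_m(R_i,R_j)\ge\mathsf d(R_i,R_j)-1/m$ for $i,j\le m$. Let $\Lambda_m$ be (4.1) with $\mathcal G=\mathcal G_m$ and $\mathscr R=\{R_1,\dots,R_m\}$.

Fix $P$ and put $\varepsilon_m=\min_{i\le m}\mathsf d(P,R_i)$, so that $\varepsilon_m\to0$. The triangle inequality gives $\mathsf d(P,R_i)\le\mathsf d_m(P,R_i)+2\varepsilon_m+1/m$ for all $i\le m$. Consequently,
$$\varrho(P)-h(2\varepsilon_m+1/m)\le\Lambda_m\big((Pf)_f\big)\le\varrho(P)+2h(\varepsilon_m).\tag{4.3}$$

For each $f\in\mathcal G_m$, compute an independent smoothed mean from its own block of $n=\lfloor N/|\mathcal G_m|\rfloor$ observations, with $\beta=n^{-1/2}$. Set
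$$A_{N,m}=\Lambda_m\big((e^{-\beta}Y_f)_f\big).$$
Apply Lemma 3.1(i) independently to the blocks. When $P$ is replaced by $Q$, every coordinate $e^{-\beta}Y_f$ moves by at most $\mathsf d(P,Q)$ almost surely. By (4.2), $A_{N,m}$ is strongly $h$-robust.

For fixed $m$, Lemma 3.1(ii) gives $\sup_P\mathbb E_P\max_f|e^{-\beta}Y_f-Pf|\to0$ as $N\to\infty$. Let $m=m_N\to\infty$ so slowly that this remains true. Use a constant estimator for the finitely many $N$ that are too small. By (4.2) and (4.3), the sequence $A_{N,m_N}$ is consistent.

Part (ii). Let $\mathcal B$ be the class of bounded measurable $g$ with $|R'g-R''g|\le\mathsf d(R',R'')$ for all $R',R''\in\mathscr M$. Fix $f\in\mathcal F$ and $P,Q\in\mathscr M$. Take consistent 1-robust estimators $A_N$ of $R\mapsto Rf$, clipped to a compact interval containing $Pf$ and $Qf$. Clipping preserves robustness.

The functional $\Phi_N(R)=\mathbb E_RA_N$ is 1-Lipschitz and equals $\int g\,dR^{\otimes N}$ for a bounded symmetric $g$. Put $g_R(x)=N\int g(x,\cdot)\,dR^{\otimes(N-1)}$. We have
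$$|\Phi_N((1-t)R+tR')-\Phi_N((1-t)R+tR'')|\le t\,\mathsf d(R',R'').$$
Dividing by $t$ and letting $t\downarrow0$ shows that $g_R\in\mathcal B$. Hence $f_N=\int_0^1g_{Q+t(P-Q)}\,dt$ belongs to $\mathcal B$, and
$$Pf_N-Qf_N=\Phi_N(P)-\Phi_N(Q)\longrightarrow Pf-Qf.$$
Thus $\mathcal B$ generates $\mathsf d$. ∎

### 4.2 The price of robustness

We now ask how accurate a robust estimator can be. Suppose that $|f|\le1$ for all $f\in\mathcal F$. Let $k_j<\infty$ be the smallest size of a $2^{-j}$-net $\mathcal F_j\subset\mathcal F$ in the supremum norm, and put $l_j=\log(ek_j)$.

**Theorem 4.2.** *Let $\varrho$ have modulus $h$, and let $1<\kappa\le2$. Suppose that*
$$N\ge2\cdot4^JS_J^3,\qquad S_J=\sum_{j=0}^J(4^{-j}k_jl_j)^{1/3}.$$
*Then there is a strongly $h(\kappa\,\cdot)$-robust estimator with*
$$\operatorname{err}(A_N)\le\frac C{\kappa-1}\,h(2^{-J}).$$

We estimate the increments of a chaining decomposition separately. The two-sided bound in Lemma 3.1(i) makes their displacements telescope, up to a small error.

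**Proof.** For $j\ge1$ and $f\in\mathcal F_j$, let $\pi_jf$ be a nearest element of $\mathcal F_{j-1}$. Put $\pi_0f=0$. Then $\|f-\pi_jf\|_\infty\le2^{1-j}$. Set
$$w_j=\frac{(4^{-j}k_jl_j)^{1/3}}{S_J},\qquad n_j=\Big\lceil\frac{4^{J-j}l_j}{w_j^2}\Big\rceil,\qquad\beta_j=\frac{(\kappa-1)w_j}4.$$
We have $\sum_jw_j=1$ and $\sum_jk_jn_j\le2\cdot4^JS_J^3\le N$. For each $j\le J$ and $f\in\mathcal F_j$, compute an independent smoothed mean $Y_{j,f}$ of $f-\pi_jf$ with parameters $2^{1-j},n_j,\beta_j$.

For $f\in\mathcal F_J$, put $f_J=f$ and $f_{j-1}=\pi_jf_j$, so that $f=\sum_j(f_j-\pi_jf_j)$. Define $y_f=\sum_jY_{j,f_j}$. Let $A_N=\Lambda(y)$, where $\Lambda$ is (4.1) with $\mathcal G=\mathcal F_J$ and $\mathscr R=\mathscr M$. Since $\mathcal F_J$ is a $2^{-J}$-net,
$$\varrho(P)-h(2^{1-J})\le\Lambda\big((Pf)_f\big)\le\varrho(P).\tag{4.4}$$

Couple all blocks by Lemma 3.1(i). The mean of each increment changes by at most $2\mathsf d(P,Q)$, and $|\theta-1|\le2\beta_j$ at level $j$. Therefore, almost surely and for all $f\in\mathcal F_J$,
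$$|y_f^Q-y_f^P|\le|Qf-Pf|+4\sum_j\beta_j\,\mathsf d(P,Q)\le\kappa\,\mathsf d(P,Q).$$
Strong robustness follows from (4.2). By Lemma 3.1(ii),
$$\mathbb E_P\max_f|y_f-Pf|\le C\sum_j2^{-j}\Big(\sqrt{\frac{l_j}{n_j}}+\frac{l_j}{n_j\beta_j}\Big)\le\frac{C2^{-J}}{\kappa-1}.$$
Combine this with (2.1), (4.2) and (4.4). ∎

**Corollary 4.1.** *If $k_j\le K2^{js}$ for all $j$, then for $N\ge2$ there are strongly $h(\kappa\,\cdot)$-robust estimators with $\operatorname{err}(A_N)\le C_{K,s,\kappa}\,h(r_N)$, where*
$$r_N=\begin{cases}N^{-1/2},&s<2,\\ N^{-1/2}\log^2N,&s=2,\\(N^{-1}\log N)^{1/s},&s>2.\end{cases}$$

**Proof.** In the three cases, $S_J^3$ is $O(1)$, $O(J^4)$ and $O(J2^{J(s-2)})$. Take the largest admissible $J$. If there is none, $N$ is bounded and a constant estimator suffices. ∎

For all these classes, Dudley's entropy bound gives $\sup_P\mathbb E\,\mathsf d(P_N,P)=O(N^{-1/2})$. The next theorem shows that the deterioration for $s>2$ is nevertheless unavoidable.

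**Theorem 4.3.** *Let $1\ge a_1\ge a_2\ge\dots>0$ satisfy $\sup_ia_i\sqrt{\log(ei)}<\infty$. Let $\mathscr M$ be the set of all laws on $\Xi=[-1,1]^{\mathbb N}$. There are a class $\mathcal F$ and a 1-Lipschitz functional $\varrho$ with the following properties.*

- *(i) $\mathsf d$ separates laws, and $k_j\le1+2\,\#\{i:a_i>2^{-j}\}$.*
- *(ii) $\sup_P\mathbb E\,\mathsf d(P_N,P)=O(N^{-1/2})$.*
- *(iii) For all $N$ and $L$, every $L$-robust estimator satisfies*
$$\operatorname{err}(A_N)\ge\tfrac12a_{4N}-2Le^{-N^2}.$$

With $a_i=i^{-1/s}$, the exponent in Corollary 4.1 is seen to be optimal for every $s\ge2$. With $a_i=(\log ei)^{-1/2}$, Theorems 4.2 and 4.3 give the exact robust rate $(\log N)^{-1/2}$ for each fixed $L>1$. Thus even a root-$N$ UGC property does not ensure a polynomial rate for robust estimation.

**Proof.** Enumerate the nonconstant monomials in $x_1,x_2,\dots$ as $\psi_1,\psi_2,\dots$. Let $i_m$ be the largest index of a variable in $\psi_m$. Put
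$$\mathcal F=\{0\}\cup\{a_ix_i:i\ge1\}\cup\{a_me^{-2i_m^2}\psi_m:m\ge1\}.$$
Moments determine a law on $\Xi$, and $0$ approximates every function of norm at most $2^{-j}$. This proves (i). Hoeffding's inequality gives
$$\Pr\big(\sqrt N\,\mathsf d(P_N,P)>t\big)\le4\sum_ie^{-t^2/(2a_i^2)},$$
and integration over large $t$ proves (ii).

Let $\mu_i=\int x_i\,dP$, and define
$$\varrho(P)=\sup_{k\in\{1,2,4,\dots\}}\operatorname{dist}_\infty\Big((a_i\mu_i)_{k<i\le2k},\ \Big\{y:\prod_iy_i\le0\Big\}\Big).$$
This functional is 1-Lipschitz. Choose a power of two with $N<k\le2N$, and put $B=\{k+1,\dots,2k\}$. We use only laws under which all coordinates outside $B$ vanish. Two such laws with the same mean are at distance at most $2e^{-2k^2}$. For $v\in\{-1,1\}^B$, the value $\varrho(\delta_v)$ is $a_{2k}$ if $\prod_iv_i=1$ and is zero otherwise.

Let $A_N$ be $L$-robust with finite error. For $\mu\in[-1/k,1/k]^B$ and $z\in[-1,1]$, consider
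$$P^\mu=\sum_{i\in B}\Big(\frac{1+k\mu_i}{2k}\delta_{e_i}+\frac{1-k\mu_i}{2k}\delta_{-e_i}\Big),\qquad P_{z,v}=\frac{1+z}2\delta_v+\frac{1-z}2\delta_{-v},\tag{4.5}$$
where the $e_i$ are the coordinate vectors. These laws have means $\mu$ and $zv$. Both $p(\mu)=\mathbb E_{P^\mu}A_N$ and $q_v(z)=\mathbb E_{P_{z,v}}A_N$ are polynomials of degree at most $N$. Robustness gives
$$|q_v(z)-p(zv)|\le2Le^{-2k^2}\qquad\text{for }|z|\le1/k.$$

By Chebyshev's extremal inequality, a polynomial of degree at most $N$ that is bounded by 1 on $[-1/k,1/k]$ is bounded by $(2k)^N\le e^{k^2}$ at $z=1$. Hence
$$|p(v)-\varrho(\delta_v)|\le\operatorname{err}(A_N)+2Le^{-k^2}.$$
Since $\deg p<k$, we have $\sum_vp(v)\prod_iv_i=0$. So $p$ has the same average on the two parity classes, whereas the averages of $\varrho(\delta_v)$ differ by $a_{2k}\ge a_{4N}$. This proves (iii). ∎

### 4.3 The Lévy and Kolmogorov metrics

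The preceding theorems do not cover the metrics of Example 3.1 on general sets of laws. We treat them through the order structure of the line.

**Theorem 4.4.** *Let $\Xi=\mathbb R$. Let $\mathscr M$ and $\varrho$ be Borel for the weak topology, and let $\varrho$ have modulus $h$ with respect to $\mathsf d$.*

*(i) If $\mathsf d$ is the Kolmogorov or the Lévy metric, then for every $N$ there is a strongly $h$-robust estimator with*
$$\operatorname{err}(A_N)\le C\,h(N^{-1/2}).$$

*(ii) Let $\mathsf d=\mathsf d_{(\phi)}$, and let all $P\in\mathscr M$ be admissible in the sense of [1], that is, $\mathsf d(P,\delta_0)<\infty$. Fix $\kappa>1$ and $q>2$. For every $N$ there is an estimator that is strongly $h(\kappa\,\cdot)$-robust on all of $\mathscr M$ and satisfies*
$$\mathbb E_P|A_N-\varrho(P)|\le C_{\kappa,q}\,P(\phi^q)\,h(N^{-1/2}).$$

No monotonicity of $\varrho$ is required. We extend $\varrho$ to a function of two distribution functions, increasing in one and decreasing in the other. The two arguments are then estimated from independent samples.

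**Proof.** Part (i). For $N=1$ a constant estimator suffices, so let $N\ge2$. Put $\sigma=0$ in the Kolmogorov case and $\sigma=1$ in the Lévy case. For bounded nondecreasing $u,v$, define
$$\ell(u,v)=\inf\{\varepsilon\ge0:\ u\le v(\cdot+\sigma\varepsilon)+\varepsilon\}.$$
This quantity satisfies the triangle inequality, increases with $u$, decreases with $v$, and is at most $\|u-v\|_\infty$. Moreover, $\mathsf d(P,Q)=\ell(F,G)\vee\ell(G,F)$.

Write $F_R$ for the distribution function of $R$, and set
$$\Lambda(u,v)=\inf_{R\in\mathscr M}\big\{\varrho(R)+h\big(\ell(u,F_R)\vee\ell(F_R,v)\big)\big\}.$$
Let $\widehat F_1,\widehat F_2$ be independent smoothed distribution functions with $n=\lfloor N/2\rfloor$ and $\beta=n^{-1/2}$. Define $A_N=\Lambda(\widehat F_1,\widehat F_2)$. As a partial infimum of a Borel function, $A_N$ is lower semianalytic and hence universally measurable.

Put $\Delta=\max_i\|\widehat F_i-F\|_\infty$. The choice $R=P$ gives $A_N\le\varrho(P)+h(\Delta)$. For every $R$,
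$$\mathsf d(P,R)\le\Delta+\big(\ell(\widehat F_1,F_R)\vee\ell(F_R,\widehat F_2)\big),$$
which gives $\varrho(P)\le A_N+h(\Delta)$. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality implies $\mathbb E\|F_n-F\|_\infty\le Cn^{-1/2}$. Hence $\mathbb E\Delta\le CN^{-1/2}$, and (2.1) yields the error bound.

Now let $\delta>\mathsf d(P,Q)$, and write $u^\pm=u(\cdot\pm\sigma\delta)\pm\delta$. Then $F^-\le G\le F^+$. Smoothing commutes with translation of the data, so Lemma 3.2 gives
$$\widehat G_1\preceq(\widehat F_1)^+,\qquad(\widehat F_2)^-\preceq\widehat G_2.$$
The function $\Lambda$ increases in its first argument and decreases in its second. By independence we may replace the arguments one at a time, and we obtain
$$\Lambda(\widehat G_1,\widehat G_2)\preceq\Lambda\big((\widehat F_1)^+,(\widehat F_2)^-\big)\le\Lambda(\widehat F_1,\widehat F_2)+h(\delta).$$
The last step uses $\ell(u^+,u)\le\delta$ and $\ell(v,v^-)\le\delta$. Thus no quantile of $\mathcal L_Q(A_N)$ exceeds the corresponding quantile of $\mathcal L_P(A_N)$ by more than $h(\delta)$. Exchange $P$ and $Q$, and let $\delta\downarrow\mathsf d(P,Q)$.

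Part (ii). Cover $\mathbb R$ by the nonempty closed intervals
$$I=\{x\in\mathbb R_\pm:\ \kappa^j\le\phi(x)\le\kappa^{j+1}\},\qquad j=j(I)\ge0.$$
On $I$, let $T_R$ denote the tail function of $R$. It is $F_R$ for intervals in $\mathbb R_-$ and $1-F_R$ for intervals in $\mathbb R_+$.

Put $n_j=\lfloor N/(8(j+1)^2)\rfloor$. If $n_j\ge1$, form two estimates $u_I,v_I$ of $T_P$ on $I$, each from its own block of $n_j$ observations. Each is $\widehat F$ on the left and $e^{-\beta_j}-\widehat F$ on the right, with $\beta_j=\kappa^{jq/2}n_j^{-1/2}$. If $n_j=0$, put $u_I=v_I=0$. At most $4\sum_jn_j\le N$ observations are used. Define
$$A_N=\inf_{R\in\mathscr M}\Big\{\varrho(R)+h\Big(\sup_I\kappa^{j(I)+1}\sup_{x\in I}\max\{u_I-T_R,\ T_R-v_I,\ 0\}\Big)\Big\}.$$

If $\mathsf d(P,Q)=\delta$, then $|F-G|\le\kappa^{-j(I)}\delta$ on $I$. Apply Lemma 3.2 to the finitely many independent estimates, one at a time, as in part (i). The resulting shifts raise the argument of $h$ by at most $\kappa\delta$. This proves strong robustness.

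As in part (i), $|A_N-\varrho(P)|\le h(\Delta)$, where now
$$\Delta=\sup_I\kappa^{j(I)+1}\sup_{x\in I}\big(|u_I-T_P|\vee|v_I-T_P|\big).$$
Admissibility makes $\Delta$ finite. Suppose that $M=P(\phi^q)<\infty$. Then $p:=\sup_{x\in I}T_P(x)\le M\kappa^{-jq}$.

Condition on the number of observations in the tail of probability $p$ and apply DKW. This shows that the empirical tail function has expected uniform error at most $C\sqrt{p/n_j}$ on $I$. Therefore
$$\mathbb E\sup_{x\in I}|u_I-T_P|\le C\sqrt{\frac p{n_j}}+\beta_jp+\frac1{n_j\beta_j}\le\frac{CM(j+1)\kappa^{-jq/2}}{\sqrt N}.$$
The last bound also holds when $n_j=0$, because the error is then $p$ and $j+1>\sqrt{N/8}$. The same applies to $v_I$. Since $q>2$, summation over $I$ gives $\mathbb E\Delta\le C_{\kappa,q}MN^{-1/2}$. Apply (2.1). ∎

## 5 Application to risk measures

Many risk measures are optimal values of families of expectations. The ζ-metric generated by the family is the *minimal information metric* used in the stability theory of stochastic programming [17]. Robustness in this metric means that the law of the estimator responds only to the expectations that enter the risk measure.

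**Example 5.1 (Conditional value-at-risk).** For losses in $[0,1]$,
$$\mathrm{CVaR}_\tau(P)=\min_{t\in[0,1]}\Big\{t+\frac1{1-\tau}\int(x-t)_+\,P(dx)\Big\}.$$
This functional is $(1-\tau)^{-1}$-Lipschitz for the stop-loss metric, which is generated by the functions $(x-t)_+$. Corollary 4.1 applies with $s=1$. For every $\kappa>1$ it gives a root-$N$ estimator that is strongly $\kappa/(1-\tau)$-robust.

The stop-loss metric can be much smaller than the Kantorovich metric used for CVaR in [1]. Between the uniform law and its discretization at the midpoints of $m$ equal cells, the two distances are $1/(8m^2)$ and $1/(4m)$.

**Example 5.2 (Optimized risk).** Let $\varrho(P)=\inf_{z\in D}Pf(z,\cdot)$ with $D\subset\mathbb R^s$ bounded. Suppose that $|f|\le1$ and that $f$ is uniformly Lipschitz in $z$. Corollary 4.1 gives robust estimators in the minimal information metric with rate $r_N$. Up to sign and scaling, optimized certainty equivalents of bounded losses with a finite concave utility fall under $s=1$. They retain the root-$N$ rate.

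Our last application is the coherent risk measure generated by finitely many scenarios [18]. An observation is a vector in $\Xi=[-1,1]^k$ that records the loss under each scenario. Let $\mathscr M$ contain all laws on $\Xi$, let $\mu(P)$ be the mean vector, and put
$$\varrho(P)=\max_{i\le k}\mu_i(P),\qquad\mathsf d(P,Q)=\|\mu(P)-\mu(Q)\|_\infty.$$
The plug-in estimator has error at most $C\sqrt{\log(ek)/N}$.

**Theorem 5.1.** *The following hold for all $k,N\ge1$.*

*(i) Every estimator that is $h$-robust for some modulus $h$ satisfies*
$$\operatorname{err}(A_N)\ge c\min\{1,\ k^{1/4}N^{-1/2}\}.$$

*(ii) There is a 1-robust estimator with*
$$\operatorname{err}(A_N)\le Ck^{1/4}N^{-1/2}\log(ek)\log(eN).$$

We use the following theorem of Nisan and Szegedy [14]. If a real polynomial is within $1/3$ of $\max_iv_i$ at every $v\in\{0,1\}^k$, then its degree is at least $c\sqrt k$.

**Proof.** Part (i). Suppose that $\operatorname{err}(A_N)\le r/16$ for some $r\in(0,1]$. It suffices to prove $Nr^2\ge c\sqrt k$.

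Since $h(0)=0$, the probability $\Pr_P(A_N>r/2)$ is a function $\Phi(\mu)$ of the mean alone. Evaluating it at product laws on $\{-1,1\}^k$ shows that $\Phi$ is a polynomial. Markov's inequality gives
$$\Phi(0)\le\tfrac18,\qquad\Phi(rv)\ge\tfrac78\quad\text{for }v\in\{0,1\}^k\setminus\{0\}.\tag{5.1}$$

Next evaluate $\Phi(zv)$ at the two-point law $P_{z,v}$ of (4.5). The resulting polynomial identity extends to complex $z$ and gives
$$|\Phi(zv)|\le\Big(\frac{|1+z|+|1-z|}2\Big)^N\le e^{N|z|^2/2}.$$
Let $\Phi_j$ be the homogeneous part of $\Phi$ of degree $j$. By Cauchy's estimate,
$$|\Phi_j(rv)|\le(r/t)^je^{Nt^2/2}\qquad\text{for all }t>0.\tag{5.2}$$

With $t=N^{-1/2}$, (5.1) and (5.2) give $\frac34\le\sqrt e\sum_{j\ge1}(r\sqrt N)^j$. Hence $Nr^2\ge1/16$.

With $t=2r$ and $m=\lceil3Nr^2\rceil+3$, (5.2) gives
$$\sum_{j>m}|\Phi_j(rv)|\le2^{-m}e^{2Nr^2}\le\tfrac18.$$
So the polynomial $v\mapsto\sum_{j\le m}\Phi_j(rv)$ is within $1/4$ of $\max_iv_i$ on $\{0,1\}^k$. Therefore $c\sqrt k\le m\le3Nr^2+4\le67Nr^2$.

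Part (ii). Take the largest $m$ for which the sample bound in Lemma A.1 is at most $N$. If there is none, the estimator $0$ suffices. Otherwise, rescale the estimator of that lemma to data in $[-4,4]^k$. This gives an estimator $B$ whose law depends only on $\mu$ and increases stochastically with $\mu$. Its error is at most
$$\varepsilon=24\cdot2^{-m}\le Ck^{1/4}N^{-1/2}\log(ek)\log(eN).$$
Write $g(\mu)$ for its mean, so that $|g(\mu)-\max_i\mu_i|\le\varepsilon$.

Draw $\tau$ uniformly from $[0,1]$. Add $\tau\mathbf 1$ to every observation, apply $B$, and subtract $\tau$. The resulting estimator $A'$ has error at most $\varepsilon$.

Let $\delta=\mathsf d(P,Q)\le2$, and let $\nu$ be the coordinatewise minimum of $\mu(P)$ and $\mu(Q)$. Both means lie between $\nu$ and $\nu+\delta\mathbf 1$. Given $\tau$, the two laws of $B$ therefore lie stochastically between its laws at $\nu+\tau\mathbf 1$ and at $\nu+(\tau+\delta)\mathbf 1$. By convexity of $\mathsf d_K$,
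$$\begin{aligned}\mathsf d_K\big(\mathcal L_P(A'),\mathcal L_Q(A')\big)&\le\int_0^1\big[g(\nu+(t+\delta)\mathbf 1)-g(\nu+t\mathbf 1)\big]\,dt\\&=\int_0^\delta\big[g(\nu+(t+1)\mathbf 1)-g(\nu+t\mathbf 1)\big]\,dt\le(1+2\varepsilon)\,\delta.\end{aligned}$$
Thus $A_N=A'/(1+2\varepsilon)$ is 1-robust and has error at most $3\varepsilon$. ∎

We have not determined the exact logarithmic factors in Corollary 4.1 and Theorem 5.1. We also do not know whether Theorem 4.1(i) holds for every nonseparable ζ-metric with the UGC property. The estimators of Section 4 involve a minimization over laws, and no claim is made about their computational cost.

## References

[1] W. Wang, H. Xu and T. Ma, "Quantitative statistical robustness for tail-dependent law invariant risk measures," arXiv:2006.15491, 2020.

[2] F. R. Hampel, "A general qualitative definition of robustness," *Annals of Mathematical Statistics*, vol. 42, 1971.

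[3] R. Cont, R. Deguest and G. Scandolo, "Robustness and sensitivity analysis of risk measurement procedures," *Quantitative Finance*, vol. 10, 2010.

[4] V. Krätschmer, A. Schied and H. Zähle, "Qualitative and infinitesimal robustness of tail-dependent statistical functionals," *Journal of Multivariate Analysis*, vol. 103, 2012.

[5] V. Krätschmer, A. Schied and H. Zähle, "Comparative and qualitative robustness for law-invariant risk measures," *Finance and Stochastics*, vol. 18, 2014.

[6] S. Guo and H. Xu, "Statistical robustness in utility preference robust optimization models," *Mathematical Programming*, vol. 190, 2021.

[7] D. Bartl and L. Tangpi, "Non-asymptotic convergence rates for the plug-in estimation of risk measures," arXiv:2003.10479, 2020.

[8] T. Kania, "Coherent risk from finite models," arXiv:2602.00784, 2026.

[9] D. K. Mulumudi, P. Manupriya, G. Aminian and A. Raj, "On the generalization and robustness in conditional value-at-risk," arXiv:2602.18053, 2026.

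[10] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, 1934.

[11] R. M. Dudley, "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes," *Journal of Functional Analysis*, vol. 1, 1967.

[12] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Theory of Cryptography Conference*, 2006.

[13] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[14] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Computational Complexity*, vol. 4, 1994.

[15] L. K. Grover, "A fast quantum mechanical algorithm for database search," in *Proceedings of STOC*, 1996.

[16] S. Aaronson and A. Ambainis, "Forrelation: a problem that optimally separates quantum from classical computing," in *Proceedings of STOC*, 2015.

[17] S. T. Rachev and W. Römisch, "Quantitative stability in stochastic programming: the method of probability metrics," *Mathematics of Operations Research*, vol. 27, 2002.

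[18] P. Artzner, F. Delbaen, J.-M. Eber and D. Heath, "Coherent measures of risk," *Mathematical Finance*, vol. 9, 1999.

## Appendix A

**Lemma A.1.** *For data in $[0,1]^k$ and each integer $m\ge1$, there is an estimator $B$ that uses at most $C\sqrt k\log^2(ek)\,m^24^m$ observations and has the following properties. Its law depends only on the mean vector $\mu$, it is stochastically nondecreasing in $\mu$, and $\mathbb E|B-\max_i\mu_i|\le3\cdot2^{-m}$.*

**Proof.** Put $\varepsilon=2^{-m}$, $a=1/(4\sqrt k)$ and $\gamma=1-a$. We first construct a monotone test for a threshold $\theta\in[0,1]$.

*Step 1: random sign matrices.* Take a block of $n$ observations. Replace every coordinate by a conditionally independent Bernoulli variable with that mean. Let $\widehat D$ be the diagonal matrix whose $i$-th entry is $1$ if coordinate $i$ has at least $n\theta$ successes, and $-1$ otherwise.

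The $i$-th count has law $\mathrm{Bin}(n,\mu_i)$. Hence $\mathbb E\widehat D=D=\operatorname{diag}(y)$, where $y_i$ is a nondecreasing function of $\mu_i$ alone. By Hoeffding's inequality, we can choose $n\le C\varepsilon^{-2}\log(ek)$ so that
$$y_i\ge1-\frac a8\ \text{ if }\mu_i\ge\theta+\varepsilon,\qquad y_i\le-1+\frac a8\ \text{ if }\mu_i\le\theta-\varepsilon.$$

*Step 2: a monotone function of $y$.* Let $u=k^{-1/2}\mathbf 1$ and $R=I-2uu^\top$. For $y\in[-1,1]^k$ define
$$\chi(y)=a\sum_{j\ge0}\gamma^j\,u^\top(RD)^ju,\qquad W=\frac1k\sum_i\frac{1+\gamma y_i}{1-\gamma y_i}.$$
The vector $x=(I-\gamma D)^{-1}u$ satisfies $(I-\gamma RD)x=Wu$ and $u^\top x=(1+W)/2$. Therefore
$$\chi(y)=\frac a2\Big(1+\frac1W\Big),$$
which decreases in each $y_i$.

If $\max_i\mu_i\le\theta-\varepsilon$, then $\chi\ge a/(a+\gamma a/8)\ge8/9$. If $\max_i\mu_i\ge\theta+\varepsilon$, then $W\ge1/(2ak)$, so $\chi\le a/2+a^2k\le3/16$.

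*Step 3: the test.* Choose $1\le J\le C\sqrt k\log(ek)$ with $\sum_{j>J}j\gamma^j\le1/(16k)$. From $J$ independent blocks, compute
$$V=\frac{\operatorname{tr}\widehat D_1}{16k}-a\sum_{j=0}^J\gamma^j\,u^\top(R\widehat D_1)\cdots(R\widehat D_j)\,u.$$
All the matrices are orthogonal, so $|V|\le2$. By independence,
$$\mathbb EV=\frac1{16k}\sum_iy_i-\chi(y)+\eta(y),$$
where $\eta$ is the part of the series for $\chi$ with $j>J$. Since $\|R\|,\|D\|\le1$, both $|\eta|$ and each $|\partial\eta/\partial y_i|$ are at most $1/(16k)$. Hence $\mathbb EV$ is a nondecreasing function of $\mu$. In the two cases of Step 2, it is at most $-3/4$ and at least $-1/3$, respectively.

Toss a coin with conditional success probability $(2+V)/4$. Its unconditional success probability depends only on $\mu$ and is nondecreasing. In the two cases it is at most $5/16$ and at least $5/12$, respectively.

Repeat this $Cm$ times with fresh data, and answer "high" if more than a third of the tosses succeed. The probability of "high" is a nondecreasing function of $\mu$. When $|\max_i\mu_i-\theta|\ge\varepsilon$, the answer is wrong with probability at most $\varepsilon^2$.

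*Step 4: bisection.* Bisect $[0,1]$ a total of $m$ times. At each step, apply the test at the midpoint with fresh data, and keep the upper half on the answer "high". Let $B$ be the midpoint of the final interval. Its law depends only on $\mu$.

For $\mu\le\mu'$, generate the two runs from the same uniform variables. At the first step where they differ, the run for $\mu'$ takes the upper half. So $B$ is stochastically nondecreasing.

With probability at least $1-m\varepsilon^2\ge1-\varepsilon$, every test whose threshold is at distance at least $\varepsilon$ from $\max_i\mu_i$ answers correctly. In that case $|B-\max_i\mu_i|\le2\varepsilon$. The expected error is thus at most $3\varepsilon$. The number of observations is at most $Cm^2Jn$, which is the claimed bound. ∎
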